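\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\ep}{\varepsilon}
\newcommand{\oU}{\overline{U}}
\newcommand{\oF}{\overline{F}}
\newcommand{\Uad}{\mathcal{U}_{C,\overline{U}}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf Optimal releases of sterile mosquitoes:\\ a short proof without the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Almeida, Duprez, Privat and Vauchelet studied how to release sterile males, at a bounded rate and from a bounded stock, so as to minimize a wild mosquito population at a given final time. They proved that an optimal release exists in their model. They also proved that, if the stock cannot sustain the maximal rate throughout, an optimal release exhausts the stock and stops before the final time. We deduce all three facts from one elementary identity for the difference between the costs of two releases. Existence follows at once, and the other two facts follow together from comparison with one explicit competitor. No maximum principle or multiplier is used. Under the same condition on the stock, the method also shows that optimal releases exhaust the stock in the \textit{Wolbachia} model of the same authors.
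\end{abstract}

\section{Introduction}

Two ways of limiting the diseases carried by \textit{Aedes} mosquitoes rely on releasing insects reared in the laboratory. The sterile insect technique lowers the wild population by means of males whose matings give no offspring \cite{SIT,Anguelov}. Population replacement spreads the bacterium \textit{Wolbachia}, which hinders the transmission of viruses. In both cases the supply of insects is limited, and the scheduling of releases has been treated as an optimal control problem, see e.g. \cite{ADPV,ADPV2,APSV,BCDV,Gumel}.

This paper concerns the main result of Almeida, Duprez, Privat and Vauchelet \cite[Proposition~2]{ADPV}. For a sterile insect model with a terminal cost, it states that an optimal release exists and that, when the stock cannot sustain the maximal rate throughout, such a release uses the whole stock and vanishes near the final time. The proof in \cite{ADPV} is the only one we know. It obtains existence from compactness of the trajectories. It then applies Pontryagin's maximum principle to an augmented system with a terminal constraint. The sign of the adjoint state is found by passing to a second order equation, changing the time variable and using convexity. The later work \cite{ADPV2}, which also uses the maximum principle, obtains a final interval without releases for related problems in which the total release is minimized.

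We replace these steps by one observation: the difference between the costs of two releases is a weighted integral of the difference between the two sterile populations, with a weight lying between two fixed positive constants. The cost is therefore weakly continuous, which gives existence. Moreover, the benefit of releasing a male is comparable to the time that remains. So it pays to move all very late releases, together with any unused stock, to the beginning of the experiment.

The tools are classical. Writing the difference of two trajectories as the solution of a linear cooperative system is standard in monotone dynamics, see \cite{Smith,AS}, and \cite{Mier} for the linear case. Monotonicity has been used for mosquito models in \cite{Anguelov,BACS} and \cite[Lemma~4.7]{ADPV2}, and to show that optimal controls activate a constraint in \cite{Drummond,Taghavian}. Formulas for the increment of a cost go back at least to Rozonoer \cite{Rozonoer}; see \cite{PS} for exact versions and \cite{Sturm} for the related averaged adjoint method. Our contribution is to combine such a formula with a suitable competitor, so that the whole of \cite[Proposition~2]{ADPV} follows.

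Section~\ref{sec:model} recalls the models and Section~\ref{sec:optim} states the results. Section~\ref{sec:disc} compares the two approaches. The complete proof of the main result is Appendix~\ref{app:sit}. Appendix~\ref{app:wol}, which is not needed for it, applies the method to population replacement.

\section{Mathematical modelling}\label{sec:model}

Both models come from \cite{ADPV}, where they are derived from the mosquito life cycle. We write $E$ and $F$ for the densities of wild eggs and wild females. The parameters are the oviposition rate $\beta_E$, the capacity $K$, the hatching rate $\tau_E$, the rate $\nu\beta_F$ at which eggs yield females, and the death rates $\delta_E$, $\delta_F$. \emph{These parameters, and those introduced in the two subsections below, are positive throughout.} We assume that
\begin{equation}\label{init}
E(0)=E_0\in(0,K),\qquad F(0)=F_0>0.
\end{equation}
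This covers the setting of \cite{ADPV}, where $\nu\beta_E\beta_F>\delta_F(\tau_E+\delta_E)$ and the wild population starts from the equilibrium
$$
E_0=K\left(1-\frac{(\tau_E+\delta_E)\delta_F}{\nu\beta_E\beta_F}\right),\qquad F_0=\frac{\nu\beta_F}{\delta_F}E_0.
$$

\subsection{Sterile insect technique}

Sterile males have density $M_s$, death rate $\delta_s$ and mating competitiveness $\gamma$. When they are released at the rate $u(t)$, the model is
\begin{equation}\label{sit}
\left\{
\begin{aligned}
E'&=\beta_E\left(1-\frac EK\right)\frac{F^2}{F+\gamma M_s}-(\tau_E+\delta_E)E,\\
F'&=\nu\beta_FE-\delta_FF,\\
M_s'&=u-\delta_sM_s,\qquad M_s(0)=0.
\end{aligned}
\right.
\end{equation}

\subsection{Releases of mosquitoes carrying \textit{Wolbachia}}

Let $E_i$ and $F_i$ be the densities of infected eggs and females. Infection multiplies fecundity by $\eta$ and adult mortality by $\delta$, and $s_h\in(0,1]$ measures cytoplasmic incompatibility. With
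$$
\rho=1-\frac{E+E_i}{K},\qquad \varphi=F\left(1-s_h\frac{F_i}{F+F_i}\right),
$$
the model is
\begin{equation}\label{wol}
\left\{
\begin{aligned}
E'&=\beta_E\,\rho\,\varphi-(\tau_E+\delta_E)E, & F'&=\nu\beta_FE-\delta_FF,\\
E_i'&=\eta\beta_E\,\rho\,F_i-(\tau_E+\delta_E)E_i,\quad & F_i'&=\nu\beta_FE_i-\delta\delta_FF_i+u,
\end{aligned}
\right.
\end{equation}
with $E_i(0)=F_i(0)=0$.

\section{The optimisation problems}\label{sec:optim}

Fix a horizon $T>0$, a maximal rate $\oU\geq0$ and a stock $C\geq0$. The set of admissible releases is
$$
\Uad=\left\{u\in L^\infty(0,T):\ 0\leq u\leq\oU\ \text{a.e.},\ \int_0^Tu\leq C\right\}.
$$

\subsection{Sterile insect technique}

For system \eqref{sit}, the problem is
\begin{equation}\label{pbS}
\min_{u\in\Uad}J(u),\qquad J(u)=\frac12\left(E(T)^2+F(T)^2\right).
\end{equation}
The following statement, proved in Appendix~\ref{app:sit}, contains \cite[Proposition~2]{ADPV}.

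\begin{proposition}\label{prop:sit}
Under assumption \eqref{init}, problem \eqref{pbS} has a solution. If moreover $\oU T>C$, there is $T_0\in(0,T)$ such that every solution $u^*$ satisfies
$$
\int_0^Tu^*=C\qquad\text{and}\qquad u^*=0\ \text{ a.e. on }(T_0,T).
$$
\end{proposition}

\subsection{Population replacement}

For system \eqref{wol} and given targets $E_i^\sharp,F_i^\sharp\in\mathbb{R}$, the problem is
\begin{equation}\label{pbW}
\min_{u\in\Uad}J_W(u),
\end{equation}
where
$$
J_W(u)=\frac12\left(E(T)^2+F(T)^2+\big(E_i^\sharp-E_i(T)\big)_+^2+\big(F_i^\sharp-F_i(T)\big)_+^2\right).
$$
In \cite{ADPV} the targets are the coordinates of the fully infected equilibrium. Existence is Proposition~3 there, and the second assertion below is described there as likely but is not proved. For a scalar reduced model it is known from \cite{APSV}.

\begin{proposition}\label{prop:wol}
Under assumption \eqref{init}, problem \eqref{pbW} has a solution. If moreover $\oU T>C$, every solution $u^*$ satisfies $\int_0^Tu^*=C$.
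\end{proposition}

\section{Discussion and conclusion}\label{sec:disc}

Apart from basic facts on differential equations and integration, the proof of Proposition~\ref{prop:sit} uses only the weak compactness of $\Uad$. It rests on the same signs of partial derivatives as the proof in \cite{ADPV}. Indeed, for $u=v=u^*$ the weight constructed in Lemma~\ref{lem:key} is $-p_1^*\,\partial f_E/\partial M_s$ in the notation of that paper, where $p_1^*$ is the first adjoint variable. The saving comes from having an exact identity for every pair of releases. We neither pass to the limit in the state equation nor differentiate the cost, and there are no transversality or complementarity conditions to analyse.

The shorter proof also gives a little more. The initial state need not be an equilibrium, no comparison between death rates is assumed, and one time $T_0$ serves for all solutions. When $\oU T>C$, inequality \eqref{gain} shows that, for some $c>0$ and every admissible $u$,
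$$
J(u)-\min_{\Uad}J\ \geq\ c\left(C-\int_0^Tu\right)+\frac c2\int_{T_0}^Tu .
$$
Thus nearly optimal releases nearly satisfy both conclusions.

Our constants are crude, and $T_0$ should not be read as a realistic stopping time. We do not address the bang-bang structure seen in the simulations of \cite{ADPV}, nor the behaviour of the solutions of \eqref{pbW} near the final time.

\appendix

\section{Proof of Proposition \ref{prop:sit}}\label{app:sit}

The sterile population produced by a release $u$ is
\begin{equation}\label{M}
M^u(t)=\int_0^te^{-\delta_s(t-s)}u(s)\,ds.
\end{equation}
It is linear in $u$, and $0\leq M^u\leq\oU T$ for $u\in\Uad$. Write the first two equations of \eqref{sit} as $X'=f(X,M^u)$ with $X=(E,F)$, and let $X^u$ be their maximal solution in $\Omega=(0,K)\times(0,\infty)$. On $\Omega\times[0,\infty)$ the map $f=(f_1,f_2)$ is smooth, $f_2$ does not depend on $M$, and
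\begin{equation}\label{signs}
\begin{gathered}
\partial_Ff_1=\beta_E\Big(1-\frac EK\Big)\frac{F(F+2\gamma M)}{(F+\gamma M)^2}>0,\qquad \partial_Ef_2=\nu\beta_F>0,\\
-\partial_Mf_1=\beta_E\Big(1-\frac EK\Big)\frac{\gamma F^2}{(F+\gamma M)^2}>0.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:box}
All the trajectories $X^u$, $u\in\Uad$, are defined on $[0,T]$ and lie in one compact rectangle $Q=[\ep,K-\ep]\times[\ep,\oF]$, with $\ep>0$.
\end{lemma}

\begin{proof}
As long as $X^u$ is in $\Omega$, we have $F\leq\oF:=F_0+\nu\beta_FKT$. Hence each of the functions $y=E$, $F$, $K-E$ satisfies $y'\geq-\lambda y$, with $\lambda=\max\{\tau_E+\delta_E,\delta_F,\beta_E\oF/K\}$. All three therefore remain at least $\ep:=e^{-\lambda T}\min\{E_0,F_0,K-E_0\}$. Being confined to the compact set $Q\subset\Omega$, the solution exists up to time $T$.
\end{proof}

\begin{lemma}\label{lem:key}
There are constants $0<\ell\leq L$ such that, for all $u,v\in\Uad$,
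\begin{equation}\label{key}
J(u)-J(v)=\int_0^Tp(t)\big(M^v(t)-M^u(t)\big)\,dt
\end{equation}
for some continuous function $p$, depending on $u$ and $v$, with $\ell\leq p\leq L$.
\end{lemma}

\begin{proof}
On the compact convex set $Q\times[0,\oU T]$ we have bounds $\|D_Xf\|\leq\mu$ (Euclidean operator norm) and $0<g_-\leq-\partial_Mf_1\leq g_+$. Let $A(t)$ and $g(t)$ be the averages of $D_Xf$ and $-\partial_Mf_1$ over the segment joining $(X^u(t),M^u(t))$ to $(X^v(t),M^v(t))$. By the fundamental theorem of calculus, $Z=X^u-X^v$ solves
$$
Z'=AZ+g\,(M^v-M^u)\,e_1,\qquad Z(0)=0,
$$
where $e_1=(1,0)$. Also $J(u)-J(v)=Y\cdot Z(T)$, where $Y=\frac12(X^u(T)+X^v(T))\in Q$. Variation of constants now gives \eqref{key} with
$$
p(t)=g(t)\;Y\cdot R(T,t)e_1,
$$
where $R$ is the transition matrix of $z'=Az$.

Since $\|R(T,t)\|\leq e^{\mu T}$, we have $p\leq L:=g_+(K+\oF)e^{\mu T}$. By \eqref{signs}, the matrix $B=A+\mu I$ has nonnegative entries. So does every term in the Picard series of its transition matrix,
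\begin{equation}\label{picard}
e^{\mu(T-t)}R(T,t)=I+\int_t^TB(s)\,ds+\int_t^T\!\!\int_t^sB(s)B(\sigma)\,d\sigma\,ds+\cdots.
\end{equation}
Hence $R(T,t)\geq e^{-\mu T}I$ entrywise, and $p\geq\ell:=g_-\,\ep\, e^{-\mu T}$.
\end{proof}

\paragraph{Existence of a minimizer.}
The set $\Uad$ is nonempty, bounded, closed and convex in $L^2(0,T)$. So some minimizing sequence $(u_n)$ converges weakly to an element $u^*\in\Uad$. By \eqref{M}, $M^{u_n}\to M^{u^*}$ pointwise and boundedly. Lemma~\ref{lem:key} gives
$$
|J(u_n)-J(u^*)|\leq L\int_0^T|M^{u_n}-M^{u^*}|\longrightarrow0,
$$
so $u^*$ is a minimizer.

\paragraph{The stock is exhausted and the releases stop early.}
Assume $\oU T>C$, and set
$$
T_C=\frac{C}{\oU}<T,\qquad c=\ell e^{-\delta_sT}(T-T_C)>0,\qquad T_0=T-\frac{c}{2L}.
$$
Since $\ell\leq L$, we have $T_C<T_0<T$. Given $u\in\Uad$, we cancel its releases after $T_0$ and increase them before $T_C$:
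$$
v=u-r+w,\qquad r=u\,\mathbf 1_{(T_0,T)},\qquad w=\theta\,(\oU-u)\,\mathbf 1_{(0,T_C)},\qquad\theta\in[0,1].
$$
Then $0\leq v\leq\oU$. The integral of $v$ is at most $C$ for $\theta=0$, and at least $\oU T_C=C$ for $\theta=1$. Choose $\theta$ so that it equals $C$. Then $v\in\Uad$ and
$$
\int_0^Tw=\left(C-\int_0^Tu\right)+\int_0^Tr.
$$
By \eqref{M}, the functions $M^w$ and $M^r$ are nonnegative, and $M^w\geq e^{-\delta_sT}\int_0^Tw$ on $(T_C,T)$. Moreover $M^r$ vanishes on $(0,T_0)$ and never exceeds $\int_0^Tr$. As $M^v-M^u=M^w-M^r$, Lemma~\ref{lem:key} yields
\begin{equation}\label{gain}
\begin{aligned}
J(u)-J(v)&\geq\ell\int_0^TM^w-L\int_0^TM^r\geq c\int_0^Tw-\frac c2\int_0^Tr\\
&=c\left(C-\int_0^Tu\right)+\frac c2\int_{T_0}^Tu.
\end{aligned}
\end{equation}
Both terms on the last line are nonnegative. If $u$ is a minimizer, then $J(u)-J(v)\leq0$, so both vanish. This proves Proposition~\ref{prop:sit}.\qed

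\section{Proof of Proposition \ref{prop:wol}}\label{app:wol}

\paragraph{Bounds on the trajectories.}
For $u\in\Uad$, consider the maximal solution of \eqref{wol} in the open set where $E$, $F$, $\rho$ and $F+F_i$ are positive. Regarding $\rho$ as a given function of time, the pair $(E_i,F_i)$ solves a linear system with nonnegative off-diagonal coefficients, nonnegative source and zero initial value. Its transition matrix is nonnegative, as in \eqref{picard}, so $E_i,F_i\geq0$. It follows that $E,E_i<K$, that $0\leq\varphi\leq F$, and that $F,F_i\leq\oF:=F_0+(\nu\beta_FK+\oU)T$.

Each of the functions $y=E$, $F$, $K-E-E_i$ thus satisfies $y'\geq-\lambda y$, with $\lambda=\max\{\tau_E+\delta_E,\delta_F,(1+\eta)\beta_E\oF/K\}$. As in Lemma~\ref{lem:box}, all trajectories exist on $[0,T]$ and lie in one compact convex set
$$
\{E,\ F,\ K-E-E_i\geq\ep,\quad E_i,F_i\geq0,\quad F,F_i\leq\oF\},\qquad\ep>0.
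$$

\paragraph{Difference of two trajectories.}
We give opposite signs to the wild and infected compartments, as in the order used in \cite{BACS} for a similar model. In the variables $X=(E,F,-E_i,-F_i)$, system \eqref{wol} takes the form $X'=f(X)-ue_4$, with
$$
Df=\begin{pmatrix}
*&\beta_E\rho\Big(1-\frac{s_hF_i^2}{(F+F_i)^2}\Big)&\beta_E\varphi/K&\beta_E\rho\,\frac{s_hF^2}{(F+F_i)^2}\\
\nu\beta_F&*&0&0\\
\eta\beta_EF_i/K&0&*&\eta\beta_E\rho\\
0&0&\nu\beta_F&*
\end{pmatrix}.
$$
On the compact set above, the off-diagonal entries are nonnegative, the $(1,4)$ entry is positive, and $\|Df\|\leq\mu$ for some $\mu$. For $u,v\in\Uad$, let $A(t)$ be the average of $Df$ over the segment from $X^u(t)$ to $X^v(t)$. It has the same three properties, and $Z=X^u-X^v$ solves
\begin{equation}\label{ZW}
Z'=AZ+(v-u)e_4,\qquad Z(0)=0.
\end{equation}

\paragraph{Existence of a minimizer.}
Put $W(t)=\int_0^t(v-u)$. Integrating \eqref{ZW} and applying Gronwall's lemma gives
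$$
|Z(T)|\leq|W(T)|+\mu e^{\mu T}\int_0^T|W|.
$$
If $v$ tends weakly to $u$ along a sequence in $\Uad$, then $W\to0$ pointwise and boundedly, so $Z(T)\to0$. Hence $J_W$ is weakly sequentially continuous on $\Uad$, and attains its minimum there.

\paragraph{The stock is exhausted.}
We have $J_W(u)=\Phi(X^u(T))$, where $\Phi$ is of class $C^1$ and
$$
\nabla\Phi=\big(E,\ F,\ (E_i^\sharp-E_i)_+,\ (F_i^\sharp-F_i)_+\big).
$$
The average $Y$ of $\nabla\Phi$ over the segment from $X^u(T)$ to $X^v(T)$ has nonnegative entries, and $Y_1\geq\ep$. If $R$ is the transition matrix of $z'=Az$, then \eqref{ZW} gives
$$
J_W(u)-J_W(v)=Y\cdot Z(T)=\int_0^Tk\,(v-u),\qquad k(t)=Y\cdot R(T,t)e_4.
$$
Keeping only the second term of the series \eqref{picard}, we get
$$
k(t)\geq\ep e^{-\mu T}\int_t^TA_{14}(s)\,ds>0\qquad\text{for }t<T.
$$
If $\int_0^Tu<C<\oU T$, then for small $\theta>0$ the release $v=u+\theta(\oU-u)$ is admissible, with $v\geq u$ and $\int_0^T(v-u)>0$. Therefore $J_W(v)<J_W(u)$, and $u$ is not a minimizer.\qed

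\end{document}
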